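# Minimax Rates for the Ranking Impact of Restoring Predictive Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a model separately within each group restores predictive parity, and it can also move a group up or down in the rankings. DiCiccio et al. proposed this change in average rank as a measure of the harm done by unfair calibration, and gave a consistent estimator without a rate. We determine how well it can be estimated. For two groups and independently drawn items, the problem reduces to estimating $\theta=P(f_1(S_1)>f_2(S_2))$, where $f_g$ is the regression of a bounded outcome on $K$ model scores in group $g$. Suppose that the regressions and score densities lie in a sufficiently large Hölder ball of order $\beta>1$, that the densities are bounded away from zero, and that each regression has slope bounded away from zero in the first score. We prove that the minimax error from $M$ users per group is $M^{-r}$ up to logarithmic factors, where

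$$
r=\min\left\{\frac{\beta(2\beta-1)}{2\beta+K},\ \frac{2\beta}{2\beta+K},\ \frac{4\beta-2}{4\beta+1},\ \frac12\right\}.
$$

Each of the four terms is the smallest for some $(\beta,K)$. For a single score, the exponent has two elbows, and the rate $M^{-1/2}$ is attainable exactly when $\beta\ge 5/4$.

## 1 Introduction

Machine learning scores decide the order in which job candidates, posts and connection suggestions are shown. Predictive parity asks that a given score correspond to the same expected outcome in every group. When an audit finds a violation, the next question is how much it matters. In a ranking system, a natural answer is the number of positions that a group would gain if the scores were calibrated by group.

DiCiccio, Hsu, Yu, Nandy and Basu [7, Section 7.2] introduce this metric, denoted $\Delta RC$. Their Theorem 6 states that a Nadaraya-Watson plug-in estimator is consistent. They remark that confidence intervals need care because non-parametric regression converges more slowly than the parametric rate, and they give no rate for the metric itself.

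The difficulty of the metric is not apparent from its definition. It averages over all pairs of items, which suggests that estimation errors should cancel. However, each comparison is a discontinuous function of two unknown curves. Under the smoothness and slope assumptions of Section 2, we make three contributions.

1. **Lower bounds for every estimator:** We prove that the exponent $r$ cannot be improved, even when the score distributions are known. The main example places the same fine ripple in both calibration curves and displaces one curve by an amount that the data cannot resolve. The relative phase of the ripples then decides which group gains rank.

2. **A matching estimator for any number of scores:** We attain the exponent $r$ for every $\beta>1$ and every $K$, with known $\beta$, unknown score densities and arbitrary dependence among a user's records. This exponent is always strictly larger than the exponent $\beta/(2\beta+K)$ for estimating the curves themselves.

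3. **The threshold for parametric inference:** We identify the smoothness above which the estimator is asymptotically normal at rate $\sqrt M$, and below which no estimator attains that rate uniformly. The threshold is $5/4$ for one score, $(1+\sqrt3)/2$ for two scores, and $K/2$ for $K\ge3$ scores.

Section 2 states the problem. Section 3 gives the lower bound, and Section 4 gives the estimator and its limiting distribution. Section 5 discusses limitations. All proofs are in the appendix.

**Related Work:** Cross-group ranking probabilities of a given score were studied as fairness metrics by Kallus and Zhou [9]. In our problem the scores being compared are themselves unknown regression functions. Li and Yang [12] give minimax rates for recalibration under excess Brier risk, which concerns the curve rather than a functional of it.

The closest statistical work that we know of concerns the distribution of the values of one regression function. Chernozhukov, Fernández-Val and Luo [5] develop inference for sorted effects. Chen and Gao [4] show that integrals over an upper contour set have minimax rate $M^{-\beta/(2\beta+1)}$, attained under further smoothness conditions. The classification metric $\Delta PCC$ of [7] is of that type. The ranking metric integrates one unknown distribution of this kind against another, and we are not aware of earlier minimax results for it.

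Bickel and Ritov [1] and Birgé and Massart [2] found a single elbow for smooth integral functionals. Our third exponent is formally the Bickel-Ritov exponent for a squared derivative of order one half.

Several of our tools are established. Moment-matching priors come from Lepski, Nemirovski and Spokoiny [11] (see also [3]), and random-sign priors appear in [1, 2]. Our bias correction is a second-order influence function estimator in the sense of Robins et al. [13], and the use of several resolutions within one estimator appears in [10, 13]. Characteristic functions were used to estimate $P(X<Y)$ under measurement error by Dattner [6]. What we add is the phase construction, the bandwidth rule that matches it, and the resulting rates.

## 2 Problem Statement

We observe $M$ users from each of two groups $g=1,2$. Users are independent, and identically distributed within a group. Each user contributes one or more records, which may depend on each other arbitrarily. A record consists of a score vector $S\in[0,1]^K$ and an outcome $Y\in[0,1]$.

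Following the per-user formulation in [7], the population of group $g$ is the law of a uniformly chosen record of a random user. Under this law, let $p_g$ be the density of $S$ and let

$$
f_g(s)=E(Y\mid S=s,\,G=g).
$$

When $K=1$, $f_g(S)$ is the optimally calibrated score. In a multi-objective model with fixed weights $w$ in the simplex, we take $Y=\sum_k w_kY^{(k)}$. Then $f_g(S)$ is the transformed composite score of [7, Theorem 2].

**Definition 1.** Let $S_1\sim p_1$ and $S_2\sim p_2$ be independent. The **calibrated** and **original ranking probabilities** are

$$
\theta=P\big(f_1(S_1)>f_2(S_2)\big),\qquad \theta_0=P(w\cdot S_1>w\cdot S_2).
$$

Suppose a query ranks $m\ge2$ independent items, each drawn from group $g$ with known probability $\pi_g>0$. Ties have probability zero under the assumptions below. After calibration, an item from group 1 has expected rank $1+(m-1)\{\pi_1/2+\pi_2(1-\theta)\}$. The same formula with $\theta_0$ holds before calibration. Hence the metric of [7] is

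$$
\Delta RC_1=(m-1)\,\pi_2\,(\theta-\theta_0).
$$

The Mann-Whitney statistic estimates $\theta_0$ with error $O(M^{-1/2})$, and $\theta_0=1/2$ in all of our lower bound examples. Our risk bounds for $\theta$ therefore hold for $\Delta RC_1/\{(m-1)\pi_2\}$ as well.

### 2.1 Notation

Fix $\beta>1$. The Hölder norm $\|u\|_{C^\beta}$ is the largest of the supremum norms of the partial derivatives of $u$ of order at most $j=\lceil\beta\rceil-1$ and the $(\beta-j)$-Hölder constants of those of order $j$. Put

$$
\alpha=\min\{\beta-1,\ 1/2\},\qquad \delta=\left(\frac{\log M}{M}\right)^{\beta/(2\beta+K)}.
$$

Thus $\delta$ is the usual uniform rate for estimating $f_g$ [14]. Positive constants $c$ and $C$ depend only on $\beta$, $K$ and the constant $L$ below.

### 2.2 Assumptions

For $g=1,2$ we assume the following.

- **A1.** $\|f_g\|_{C^\beta}\le L$, $\|p_g\|_{C^\beta}\le L$ and $p_g\ge1/L$ on $[0,1]^K$.
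- **A2.** $\partial f_g/\partial s_1\ge 1/L$ on $[0,1]^K$.

Assumption A1 is a global version of the smoothness condition in [7]. Assumption A2 says that raising the first score raises the expected outcome. It gives $f_g(S_g)$ a bounded density $q_g$, whose distribution function we denote by $Q_g$.

The minimax risk is $\mathcal R_M=\inf_{\hat\theta}\sup E|\hat\theta-\theta|$, where the supremum is over all laws of the users' data that satisfy A1 and A2.

## 3 Limits on Quantifying Impact

**Theorem 1.** *Let $\beta>1$ and $K\ge1$. There is a constant $L_0(\beta,K)$ such that, for $L\ge L_0$ and all large $M$,*

$$
\mathcal R_M\ \ge\ c\left\{\frac{\delta^{1+2\alpha}}{(\log M)^{5/2}}+M^{-\frac{4\beta-2}{4\beta+1}}+M^{-1/2}\right\}.
$$

*The bound holds even if the outcomes are binary and the scores are known to be uniform.*

We describe the main example informally, for $K=1$ and $\beta<3/2$. Give both calibration curves a known ripple with wavelength of order $h$ and height $h^\beta$. The calibrated scores then have distribution function $Q(t)=t+h^\beta\sin(t/h)$.

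Now raise the curve of group 1 locally by an amount $z$. In $\theta=\int Q_2\,dQ_1$, the ripple in $Q_2$ multiplies the ripple in the density of $Q_1$. The product contributes

$$
\tfrac12h^{2\beta-1}\sin(z/h)
$$

per unit length. The data determine the local displacement $z$ only to within about $\delta$. When $h$ is slightly smaller than $\delta$, we can make $\sin(z/h)$ equal to $+1$ on most of the domain, or to $-1$ on most of it, and no test can tell which. Even the sign of $\Delta RC_1$ is then undetectable.

For $\beta\ge3/2$, the first term comes instead from displacing the lower edge of the calibrated scores. The second term comes from giving the two curves unknown ripples whose signs either agree or disagree.

**Remark 1.** The examples use one record per user. They extend to any prescribed numbers of records by duplicating that record. They also apply when the individual outcomes $Y^{(k)}$ are observed, by making these outcomes equal.

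## 4 Estimating Impact at the Optimal Rate

Let $\varphi_g(k)=E\,e^{\mathrm ikf_g(S_g)}$. For $N=1,2,4,\dots$, let $I_N$ be the set of odd integers in $[N,2N)$. For complex sequences $u$ and $v$, define

$$
B_N(u,v)=\frac2\pi\sum_{k\in I_N}\frac{\operatorname{Im}\{u(k)\overline{v(k)}\}}{k}.
$$

For $0<|x|<\pi$ we have $1\{x>0\}=\frac12+\frac2\pi\sum_{k\ge1\text{ odd}}\sin(kx)/k$, and the partial sums are uniformly bounded. Taking expectations gives

$$
\theta=\frac12+\sum_NB_N(\varphi_1,\varphi_2).\tag{1}
$$

We estimate each $\varphi_g(k)$ by a second-order expansion around a pilot curve.

### 4.1 The Estimator

Choose one record uniformly from each user, as in within-cluster resampling [8]. In each group, split the chosen records into folds 0, 1 and 2 of size $n=\lfloor M/3\rfloor$. We omit the group index in the next three steps.

**Pilot.** From fold 0, compute functions $(\hat f,\hat p)$ that satisfy A1, A2 and $0\le\hat f\le1$, and are uniformly within $C\delta$ of $(f,p)$ with probability at least $1-C/M$. Lemma 3 gives a construction. On the other folds, put $Z_i=Y_i-\hat f(S_i)$.

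**Smoothed residuals.** Let $\kappa(x,z)$ be the reproducing kernel of the polynomials of total degree less than $\beta$ in $L^2([0,1]^K)$. For $0<\ell\le1$, define an operator $T_\ell$ and its kernel $W_\ell$ by

$$
T_\ell u(x)=\int_{[0,1]^K}\kappa(x,z)\,u\big((1-\ell)x+\ell z\big)\,dz=\int W_\ell(x,y)u(y)\,dy .
$$

For frequencies in $I_N$, where $N\le1/\delta$, use the bandwidth

$$
\ell_N=(N\delta^2)^{1/\beta}
$$

and set

$$
\hat D_j(x)=\frac1n\sum_{i\in\text{fold }j}\frac{W_{\ell_N}(x,S_i)\,Z_i}{\hat p(S_i)},\qquad j=1,2.
$$

**Corrected coefficients.** For a function $\psi$, we estimate $\int\psi\,(f-\hat f)^2p$ by

$$
U_N(\psi)=\frac2n\sum_{i\in\text{fold }1}\psi(S_i)Z_i\hat D_2(S_i)-\int\psi\,\hat D_1\hat D_2\,\hat p .
$$

For $k\in I_N$, put

$$
\hat\varphi(k)=\frac1n\sum_{i\in\text{fold }1}e^{\mathrm ik\hat f(S_i)}(1+\mathrm ikZ_i)-\frac{k^2}{2}\,U_N\big(e^{\mathrm ik\hat f}\big).
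$$

Finally, let $\Lambda=\min\{1/\delta,\ M^{2/(5+4\alpha)}\}$ and

$$
\tilde\theta=\frac12+\sum_{N\le\Lambda}B_N(\hat\varphi_1,\hat\varphi_2).
$$

The estimator $\hat\theta$ is $\tilde\theta$ clipped to $[0,1]$.

**Theorem 2.** *Let $\beta>1$ and $K\ge1$. For all large $M$, uniformly over laws satisfying A1 and A2,*

$$
E|\hat\theta-\theta|\ \le\ C\left\{\delta^{1+2\alpha}\log M+M^{-\frac{4\beta-2}{4\beta+1}}+M^{-1/2}\right\}.
$$

Theorems 1 and 2 together determine the minimax exponent. Let $r$ be as in the abstract, and let

$$
\beta_K=\max\left\{\frac54,\ \frac{1+\sqrt{K+1}}2,\ \frac K2\right\}.
$$

**Corollary 1.** *For $\beta>1$ and $L\ge L_0$, the risk $\mathcal R_M$ equals $M^{-r}$ up to logarithmic factors. If $\beta>\beta_K$ then $\mathcal R_M\asymp M^{-1/2}$, and if $\beta<\beta_K$ then $\sqrt M\,\mathcal R_M\to\infty$. For a single score, the rates are as follows.*

| Smoothness | Minimax risk for $K=1$ |
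|---|---|
| $1<\beta\le(3+\sqrt{41})/8$ | $M^{-\beta(2\beta-1)/(2\beta+1)}$, up to logarithms |
| $(3+\sqrt{41})/8<\beta<5/4$ | $M^{-(4\beta-2)/(4\beta+1)}$, up to constants |
| $\beta\ge5/4$ | $M^{-1/2}$, up to constants |

**Remark 2.** The curse of dimensionality noted in [7] for multi-objective calibration is milder for its impact. With three scores and $\beta=2$, the calibrated score can be learned only at rate $M^{-2/7}$, while its effect on average rank can be learned at rate $M^{-1/2}$.

### 4.2 Asymptotic Normality

Write $g'$ for the group other than $g$, and define

$$
\chi_g(s,y)=Q_{g'}(f_g(s))-\tfrac12+q_{g'}(f_g(s))\,\{y-f_g(s)\}.
$$

Let $\bar\theta$ be the average of $\tilde\theta$ over the three cyclic rotations of the folds. Let $\mathbb P_g$ denote the average over the chosen records of group $g$.

**Theorem 3.** *Fix a law satisfying A1 and A2 with $\beta>\beta_K$. Then*

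$$
\bar\theta-\theta=(\mathbb P_1\chi_1-E\chi_1)-(\mathbb P_2\chi_2-E\chi_2)+o_p(M^{-1/2}).
$$

*Consequently $\sqrt M(\bar\theta-\theta)$ is asymptotically normal with mean zero and variance $\sigma^2=\operatorname{var}\chi_1+\operatorname{var}\chi_2$. This variance can be estimated consistently.*

When $\sigma^2>0$, this gives ordinary Wald intervals for $\theta$. Subtracting the usual linear expansion of the Mann-Whitney statistic gives the corresponding expansion for $\Delta RC_1$.

## 5 Discussion

Under A1 and A2, the ranking impact of group-wise calibration can be estimated polynomially faster than the calibration curves, and we have found the best exponent for every $\beta>1$ and $K$.

Several questions remain. A logarithmic gap persists when one of the first two terms of $r$ attains the minimum. In particular, we do not decide whether the parametric rate holds at $\beta=\beta_K$ when $K\ge2$. The estimator uses $\beta$ and $L$. It also uses one record per user, which suffices for the worst-case rate but can be wasteful under weak dependence.

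Our examples for $K\ge2$ are increasing only in the first score, and the term $2\beta/(2\beta+K)$ arises at the boundary of the score space. Stronger shape restrictions might therefore permit faster rates. Top-slot versions of the metric and dependent items within a query are not covered.

## Appendix A: Proof of Theorem 1

In every example, each user has one record, $S$ is uniform, and $Y$ is Bernoulli with mean $f_g(S)=\{1+\lambda_g(S)\}/3$. For large $M$, the functions $\lambda_g$ will satisfy

$$
-\tfrac14\le\lambda_g\le\tfrac54,\qquad \partial\lambda_g/\partial s_1\ge\tfrac12,\qquad \|\lambda_g\|_{C^\beta}\le C(\beta,K).\tag{2}
$$

Then $f_g\in[1/4,3/4]$, Assumptions A1 and A2 hold for $L\ge L_0$, and $\theta=P(\lambda_1(S_1)>\lambda_2(S_2))$. Throughout, $\epsilon>0$ is a sufficiently small constant.

### A.1 Supporting Results

The first lemma is the standard reduction to two priors.

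**Lemma 1.** *Suppose that under two priors the means of $\theta$ differ by at least $\gamma$, the standard deviations of $\theta$ are $o(\gamma)$, and the marginal laws of the data are within total variation distance $1/2$. Then $\mathcal R_M\ge c\gamma$ for large $M$.*

*Proof.* Given an estimator, select the prior whose mean is closer to it. The two error probabilities of this test sum to at least $1/2$. After an error, the estimator is at least $\gamma/2$ from the correct prior mean. The two Bayes risks therefore sum to at least $\gamma/4-o(\gamma)$. ∎

Let $d=4\lceil\log_2M\rceil+1$. Let $\nu_0$ and $\nu_1$ be the Binomial$(d,1/2)$ law conditioned to be even and odd, respectively. For any function $F$,

$$
\nu_0F-\nu_1F=2^{1-d}\sum_{j=0}^d(-1)^j\binom djF(j).\tag{3}
$$

This is a multiple of a $d$-th difference, so $\nu_0$ and $\nu_1$ have the same moments of every order less than $d$.

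Define $H$ by $1/H=\lceil\epsilon^{-1}\delta^{-1/\beta}\rceil$. Choose $h\in[H^\beta/(2d),\,H^\beta/d]$ such that $\omega=H/h$ is a multiple of $2\pi$. This is possible because $dH^{1-\beta}\to\infty$. Note that $h\asymp\delta/\log M$.

Partition $[0,1]^K$ into cubes $A$ of side $H$ with lower corners $x_A$. Under prior $j\in\{0,1\}$, draw independent $J_A\sim\nu_j$ and put

$$
z_A=\pi h\,(d/2-J_A).
$$

Since $d\equiv1\pmod 4$, we have

$$
|z_A|\le2H^\beta,\qquad Ez_A=0,\qquad \sin(z_A/h)=(-1)^j\ \text{ under prior }j.\tag{4}
$$

**Lemma 2.** *Let $\lambda_2$ be fixed and let $\lambda_1=\lambda_2+\sum_Az_Ab_A$, where each $b_A$ is a fixed function supported in $A$ with $|b_A|\le1$. If (2) holds, the total variation distance between the two marginal laws of the data tends to zero.*

*Proof.* The scores and the data of group 2 have the same law under both priors. Since $MH^K$ grows polynomially, a Chernoff bound shows that, with probability tending to one, every cube contains at most $2MH^K$ scores from group 1. Condition on such scores. The outcomes in different cubes are then independent.

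Within a cube, given $J_A=J$, the outcomes are independent Bernoulli variables with means $\mu_i+J\gamma_i$, where $\mu_i\in[1/4,3/4]$ and $|\gamma_i|\le\pi h/3$. Their likelihood ratio with respect to $J=0$ is

$$
\prod_i\left(1+J\gamma_i\frac{Y_i-\mu_i}{\mu_i(1-\mu_i)}\right).
$$

Expand this product over subsets of the observations. The terms are orthogonal under $J=0$. Subsets with fewer than $d$ elements contribute equally to both mixtures. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most

$$
\sum_{l\ge d}\frac{d^{2l}\,(CMH^Kh^2)^l}{l!}.
$$

For small $\epsilon$, we have $Cd^2MH^Kh^2\le CMH^{2\beta+K}\le d/(2e)$. Since $l!\ge(l/e)^l$, the sum is at most $\sum_{l\ge d}2^{-l}=2^{1-d}$. Each cube thus contributes at most $2^{-d/2}\le M^{-2}$ to the total variation distance, and there are at most $M$ cubes. ∎

### A.2 Main Proof

It suffices to prove each of the three terms separately. If $\beta(1+2\alpha)/(2\beta+K)\ge1/2$, the first term is at most $M^{-1/2}$ and follows from Step 4. In Steps 1 and 2 we may therefore assume

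$$
\frac{\beta(1+2\alpha)}{2\beta+K}<\frac12.\tag{5}
$$

**Step 1: the first term when $\beta<3/2$.** Here $\alpha=\beta-1$. Let

$$
Q(t)=t+h^\beta\sin(t/h),\qquad Q'(t)=1+h^\alpha\cos(t/h).
$$

The map $Q$ is an increasing bijection of $[0,1]$ that fixes every multiple of $H$. Hence the change of coordinates $t=(Q^{-1}(s_1),s_2,\dots,s_K)$ preserves each cube.

Fix a smooth function $b$ with values in $[0,1]$, compactly supported in $(0,1)^K$ and equal to 1 on a set of volume at least $9/10$. Define

$$
\lambda_2(s)=t_1,\qquad \lambda_1(s)=t_1+\sum_Az_A\,b\big((t-x_A)/H\big).
$$

By (4), $\lambda_1$ has bounded $C^\beta$ norm as a function of $t$, and its derivative in $t_1$ is $1+O(H^\alpha)$. The derivative of $Q^{-1}$ is $1+O(h^\alpha)$ and has bounded $\alpha$-Hölder constant. Also $\lambda_1=t_1$ when $t_1\in\{0,1\}$, so $0\le\lambda_1\le1$. Thus (2) holds and Lemma 2 applies.

The distribution function of $\lambda_2(S_2)$ is $Q$, so $\theta=\int Q(\lambda_1)Q'(t_1)\,dt$. Substitute $u=(t-x_A)/H$ in each cube and use $\int_0^1tQ'(t)\,dt=1/2$. This gives

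$$
\theta=\frac12+H^K\sum_A\{a_0z_A+F(z_A)\},\tag{6}
$$

where $a_0=\int b(u)(1+h^\alpha\cos\omega u_1)\,du\in[0,2]$ and

$$
F(z)=h^\beta\int\sin\big(\omega u_1+zb(u)/h\big)\,(1+h^\alpha\cos\omega u_1)\,du.
$$

By the product formula for sine and cosine,

$$
F(z)=\tfrac12h^{2\beta-1}\int\sin\big(zb(u)/h\big)\,du+h^\beta\operatorname{Im}E_1+\tfrac12h^{2\beta-1}\operatorname{Im}E_2,
$$

where

$$
E_l=\int\exp\left\{\mathrm il\omega\left(u_1+\frac{zb(u)}{lH}\right)\right\}du .
$$

We show that $E_1$ and $E_2$ are negligible, uniformly over $|z|\le2H^\beta$. Fix $u_2,\dots,u_K$ and put $v=u_1+zb(u)/(lH)$. Since $z/H\to0$, this is a diffeomorphism of $[0,1]$ that equals the identity near both endpoints. Each derivative of its inverse is bounded uniformly in $M$. Since $\int_0^1e^{\mathrm il\omega v}dv=0$, the integral over $u_1$ equals

$$
\int_0^1e^{\mathrm il\omega v}\left(\frac{\partial u_1}{\partial v}-1\right)dv .
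$$

Repeated integration by parts shows that this decays faster than any power of $\omega$. Because $\omega\ge H^{-\alpha}$ and $h\ge H^2$ for large $M$, we get $E_l=o(h^\alpha)$.

Under prior $j$, (4) gives $(-1)^j\int\sin(z_Ab/h)\ge9/10-1/10$. Hence, for large $M$,

$$
\tfrac13h^{2\beta-1}\le(-1)^jF(z_A)\le h^{2\beta-1}.
$$

By (6), the two prior means of $\theta$ lie on opposite sides of $1/2$, each at distance at least $h^{2\beta-1}/3$.

The prior variances are at most $CH^K(H^{2\beta}+h^{4\beta-2})$. This is $o(h^{4\beta-2})$ by (5), since $H^{2\beta+K}\le(\log M)/M$. Lemma 1 now gives

$$
\mathcal R_M\ge ch^{2\beta-1}\ge c\,\delta^{1+2\alpha}/(\log M)^2 .
$$

**Step 2: the first term when $\beta\ge3/2$.** Here $\alpha=1/2$, and (5) says $K>2\beta$. Let $b(u)=\zeta(u_1)b_0(u_2,\dots,u_K)$, where both factors are smooth with values in $[0,1]$. We take $\zeta=1$ on $[0,1/2]$, $\zeta=0$ near 1, and $b_0$ nonzero and compactly supported in $(0,1)^{K-1}$.

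Using only the $H^{1-K}$ cubes that touch the face $s_1=0$, define

$$
\lambda_2(s)=s_1,\qquad\lambda_1(s)=s_1+\sum_Az_A\,b\big((s-x_A)/H\big).
$$

Again (2) holds and Lemma 2 applies. For large $M$ we have $\lambda_1\le1$, and $\lambda_1$ can be negative only where $s_1\le H/2$. Therefore

$$
\theta=\int(\lambda_1)_+=\int\lambda_1+\frac{\pi^2h^2}{2}\,H^{K-1}\Big(\int b_0^2\Big)\sum_A(J_A-d/2)_+^2 .
$$

The term $\int\lambda_1$ has mean $1/2$ under both priors.

Let $F(j)=(j-d/2)_+^2$ and $j_*=(d-3)/2$. The third forward difference of $F$ equals $1/4$, $3/2$ and $1/4$ at $j_*-1$, $j_*$ and $j_*+1$, and vanishes at all other integers. Taking the remaining $d-3$ differences in (3) gives

$$
|\nu_0F-\nu_1F|=2^{1-d}\left\{\frac32\binom{d-3}{j_*}-\frac12\binom{d-3}{j_*-1}\right\}\ge2^{1-d}\binom{d-3}{j_*}\ge\frac c{\sqrt d}.
$$

So the prior means of $\theta$ differ by at least $ch^2/\sqrt d$. Since $K>2\beta$, the prior variances are at most

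$$
C\big(H^{K+1+2\beta}+H^{K-1+4\beta}\big)\le CH^{4\beta+1}=o(h^4/d).
$$

Lemma 1 gives $\mathcal R_M\ge c\,\delta^2/(\log M)^{5/2}$.

**Step 3: the second term.** We may assume $\beta<5/4$, since otherwise this term is at most $M^{-1/2}$. Redefine $H$ by $1/H=\lceil M^{2/(4\beta+1)}\rceil$, and put $\eta=\epsilon H^{\beta-1}$. Fix a nonzero smooth function $b$ compactly supported in $(0,1)$, and draw independent uniform signs $\sigma_j$. For $s_1=H(j+u)$ with $u\in[0,1]$, set

$$
\lambda_1(s)=H\{j+u+\sigma_j\eta\,b'(u)\},\qquad \lambda_2(s)=H\{j+u\pm\sigma_j\eta\,b(u)\}.
$$

The two priors correspond to the two choices of $\pm$. Condition (2) holds, and both functions map each interval $[jH,(j+1)H]$ onto itself. Hence

$$
\theta=\text{constant}+H^2\sum_j\Theta(\sigma_j\eta,\pm\sigma_j\eta),\qquad\Theta(x,y)=\int_0^1(\mathrm{id}+yb)^{-1}\big(u+xb'(u)\big)\,du .
$$

The function $\Theta$ is smooth near the origin, with $\partial_x\partial_y\Theta(0,0)=-\int(b')^2\ne0$. The prior means of $\theta$ thus differ by

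$$
\frac H2\left|\iint_{[-\eta,\eta]^2}\partial_x\partial_y\Theta\right|\asymp H\eta^2\asymp H^{2\beta-1}.
$$

The prior standard deviations are $O(H^{3/2}\eta)=o(H\eta^2)$.

Compare either mixture with the law under which $\lambda_1=\lambda_2=s_1$. Let $\sigma'$ be an independent copy of $\sigma$. For constants $0\le\gamma_{g,j}\le C\epsilon^2H^{2\beta+1}$, the second moment of the likelihood ratio is

$$
E\prod_{g=1}^2\Big(1+\sum_j\sigma_j\sigma_j'\gamma_{g,j}\Big)^M\le\prod_j\cosh\{M(\gamma_{1,j}+\gamma_{2,j})\}\le\exp(C\epsilon^4M^2H^{4\beta+1})\le e^{C\epsilon^4}.
$$

For small $\epsilon$, the two mixtures are therefore within total variation distance $1/2$. Lemma 1 gives $\mathcal R_M\ge cM^{-(4\beta-2)/(4\beta+1)}$.

**Step 4: the third term.** Take $\lambda_2=s_1$ and $\lambda_1=s_1+x$, with $x=0$ or $x=\epsilon M^{-1/2}$. Then $\theta=1/2+x-x^2/2$, and the likelihood ratio has second moment at most $e^{C\epsilon^2}$. Lemma 1 gives $\mathcal R_M\ge cM^{-1/2}$. ∎

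## Appendix B: Proof of Theorem 2

The chosen records are i.i.d. within each group. Call a pair $(f,p)$ *admissible* if it satisfies A1, A2 and $0\le f\le1$. The set of admissible pairs is convex.

For a sequence indexed by $k$, write $\|u\|_{[N]}^2=\sum_{k\in I_N}|u(k)|^2$. By Cauchy-Schwarz,

$$
|B_N(u,v)|\le N^{-1}\|u\|_{[N]}\|v\|_{[N]}.\tag{7}
$$

### B.1 Supporting Results

**Lemma 3.** *There is an admissible pair $(\hat f,\hat p)$, computed from fold 0, such that $\|\hat f-f\|_\infty+\|\hat p-p\|_\infty\le C\delta$ with probability at least $1-C/M$.*

*Proof.* Partition $[0,1]^K$ into cubes of side $H\asymp\delta^{1/\beta}$. The projections of $p$ and $fp$ onto piecewise polynomials of degree less than $\beta$ have uniform error $O(\delta)$. Estimate their coefficients by sample averages, using rescaled copies of a fixed orthonormal basis, and call the resulting functions $\tilde p$ and $\tilde u$.

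There are $O(H^{-K})=O(M)$ coefficients. Each is an average of $n$ independent variables whose size and variance are $O(H^{-K})$. Since $nH^K\delta^2\asymp\log M$, Bernstein's inequality and a union bound give $\|\tilde p-p\|_\infty+\|\tilde u-fp\|_\infty\le C\delta$ with the stated probability.

By the Arzelà-Ascoli theorem, the admissible pairs contain a finite $\delta$-net in the supremum norm. Choose the member that minimizes $\|\hat p-\tilde p\|_\infty+\|\hat f\hat p-\tilde u\|_\infty$. The claim follows from the triangle inequality and $\hat p\ge1/L$. ∎

For admissible $f$, the substitution $t=f(s)$ in the first coordinate and Parseval's identity give the first inequality below. The second follows by duality:

$$
\Big\|\sum_kb_ke^{\mathrm ikf}\Big\|_2^2\le C\sum_k|b_k|^2,\qquad\sum_k\Big|\int e^{\mathrm ikf}u\Big|^2\le C\|u\|_2^2.\tag{8}
$$

The next lemma improves the second inequality for the functions that arise in our expansion.

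**Lemma 4.** *Let $(f,p)$ be admissible.*

*(i) We have $\big\|\int e^{\mathrm ikf}p\big\|_{[N]}\le CN^{-\alpha}$.*

*(ii) If $\|v\|_{C^\beta}\le C$ and $\|v\|_\infty\le\eta\le C/N$, then for $l=2,3$,*

$$
\Big\|\int e^{\mathrm ikf}v^lp\Big\|_{[N]}\le CN^{-1-\alpha}\eta^{l-1}.
$$

*Proof.* By Minkowski's inequality we may fix $s_2,\dots,s_K$ and work in one dimension. Let $J=[f(0),f(1)]$, which has length at least $1/L$. On $J$, put $q=(p/f')\circ f^{-1}$ and $V=v\circ f^{-1}$. These have bounded $C^\alpha$ and $C^{1+\alpha}$ norms, respectively. The integrals in question equal $\int e^{\mathrm ikt}F(t)\,dt$, where $F=q$ in (i), $F=qV^l$ in (ii), and $F=0$ outside $J$.

Let $\tau=1/N$ and $\nabla F(t)=F(t+\tau)+F(t-\tau)-2F(t)$. Applying $\nabla$ multiplies the $k$-th Fourier integral by $2\cos(k/N)-2$, which is bounded away from zero for $k\in I_N$. Since $\nabla F$ is supported in $[-1,2]$, Bessel's inequality shows that it suffices to bound $\|\nabla F\|_2$.

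The points within $\tau$ of an endpoint of $J$ contribute at most $C\tau^{1/2}\|F\|_\infty$ to this norm. This is within the claimed bounds because $\alpha\le1/2$ and, in (ii), $\eta\le C\tau$. It remains to consider points with $[t-\tau,t+\tau]\subset J$. At these points $|\nabla q|\le C\tau^\alpha$, which proves (i).

For (ii), the mean value theorem gives $\|V'\|_\infty\le2\eta/x+Cx^\alpha$ for $0<x\le|J|/2$. Taking $x\asymp\eta^{1/(1+\alpha)}$ gives $\|V'\|_\infty^{1+\alpha}\le C\eta^\alpha$. The increments $d_\pm=V(t\pm\tau)-V(t)$ therefore satisfy

$$
|d_++d_-|\le C\tau^{1+\alpha},\qquad d_\pm^2\le(2\eta)^{1-\alpha}(\tau\|V'\|_\infty)^{1+\alpha}\le C\eta\,\tau^{1+\alpha}.
$$

Expanding the $l$-th power gives

$$
|\nabla(V^l)|\le C\eta^{l-1}|d_++d_-|+C\eta^{l-2}(d_+^2+d_-^2)\le C\eta^{l-1}\tau^{1+\alpha}.
$$

Finally, $|\nabla(qV^l)|\le C|\nabla(V^l)|+C\tau^\alpha\eta^l\le C\eta^{l-1}\tau^{1+\alpha}$. ∎

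From now on, condition on fold 0 of both groups and assume that the conclusion of Lemma 3 holds in both. Write $D=f-\hat f$. Then $\|D\|_\infty\le C\delta$, $\|D\|_{C^\beta}\le2L$, $|Z_i|\le1$ and $E(Z_i\mid S_i)=D(S_i)$.

The operator $T_\ell$ reproduces polynomials of degree less than $\beta$. Its definition and Taylor's theorem give

$$
\|T_\ell D-D\|_\infty\le C\ell^\beta,\qquad\|T_\ell D\|_{C^\beta}\le C,\qquad|W_\ell(x,y)|\le C\ell^{-K}1\{|x-y|_\infty\le\ell\}.\tag{9}
$$

**Lemma 5.** *For $N\le1/\delta$, we have $\|E\hat\varphi-\varphi\|_{[N]}\le CN^{2-\alpha}\delta^2$.*

*Proof.* Put $\ell=\ell_N$. By (9) and $\|p/\hat p-1\|_\infty\le C\delta$, we have uniformly

$$
E\hat D_j=T_\ell(Dp/\hat p)=T_\ell D+O(\delta^2),\qquad T_\ell D=O(\delta).
$$

Folds 1 and 2 are independent. Hence there is a function $\rho$, not depending on $\psi$, with $\|\rho\|_\infty\le C\delta^3$ and

$$
EU_N(\psi)=\int\psi\,\{D^2-(D-T_\ell D)^2\}\,p+\int\psi\rho .
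$$

Expanding $e^{\mathrm ikD}$ to second order with integral remainder gives

$$
\begin{aligned}
\varphi(k)-E\hat\varphi(k)={}&\frac{(\mathrm ik)^3}{2}\int_0^1(1-x)^2\Big(\int e^{\mathrm ik(\hat f+xD)}D^3p\Big)dx\\
&-\frac{k^2}2\int e^{\mathrm ik\hat f}(D-T_\ell D)^2p+\frac{k^2}2\int e^{\mathrm ik\hat f}\rho .
\end{aligned}
$$

We bound the norm of each term.

- The pair $(\hat f+xD,p)$ is admissible by convexity. Lemma 4(ii) with $l=3$ and $\eta=C\delta$ bounds the first term by $CN^3N^{-1-\alpha}\delta^2$.
- By (9), $\|D-T_\ell D\|_\infty\le CN\delta^2\le C/N$. Lemma 4(ii) with $l=2$ bounds the second term by $CN^2N^{-1-\alpha}\cdot N\delta^2$.
- By (8), the third term is at most $CN^2\delta^3$.

Since $\delta\le1/N$, each bound is at most $CN^{2-\alpha}\delta^2$. ∎

**Lemma 6.** *Let $v_M=M^{-1}+\delta^4$. For $N\le1/\delta$ and any complex numbers $b_k$,*

$$
E\Big|\sum_{k\in I_N}b_k\{\hat\varphi(k)-E\hat\varphi(k)\}\Big|^2\le CN^2v_M\|b\|_{[N]}^2 .
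$$

*Proof.* By (8), the sample average in the definition of $\hat\varphi$ contributes at most $CN^2\|b\|_{[N]}^2/n$.

The statistic $U_N(\psi)$ is a two-sample U-statistic of folds 1 and 2. Its kernel is $ZZ'\,\Gamma(S,S')$, where, with $\ell=\ell_N$,

$$
\Gamma(y,y')=\frac{2\psi(y)W_\ell(y,y')}{\hat p(y')}-\frac{\int\psi(x)W_\ell(x,y)W_\ell(x,y')\hat p(x)\,dx}{\hat p(y)\hat p(y')}.
$$

Put $\psi^*(y)=|\psi(y)|+\int|\psi(x)W_\ell(x,y)|\,dx$. By (9) and Young's inequality,

$$
\|\psi^*\|_2\le C\|\psi\|_2,\qquad|\Gamma(y,y')|\le C\psi^*(y)\,\ell^{-K}1\{|y-y'|_\infty\le2\ell\}.
$$

So the kernel has second moment at most $C\ell^{-K}\|\psi\|_2^2$. Since $|E(Z\mid S)|\le C\delta$, its conditional expectation given either record has second moment at most $C\delta^2\|\psi\|_2^2$. The Hoeffding decomposition gives

$$
\operatorname{var}U_N(\psi)\le C\|\psi\|_2^2\left(\frac{\delta^2}{n}+\frac1{n^2\ell^K}\right).
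$$

Take $\psi=\sum_{k\in I_N}b_kk^2e^{\mathrm ik\hat f}$. By (8) and the choice of $\ell_N$,

$$
\operatorname{var}U_N(\psi)\le CN^2\|b\|_{[N]}^2\left(\frac{(N\delta)^2}{n}+\frac{N^{2-K/\beta}\,\delta^{-2K/\beta}}{n^2}\right).\tag{10}
$$

The first fraction is at most $1/n$. For the second, use $1/n\le C\delta^{2+K/\beta}$. If $K\le2\beta$, it is at most $C(N\delta)^{2-K/\beta}/n\le C/n$. If $K>2\beta$, it is at most $C\delta^4$. ∎

### B.2 Main Proof

Put $\mu_g=E\hat\varphi_g$ and $\xi_g=\hat\varphi_g-\mu_g$. Lemmas 4(i) and 5 give $\|\mu_g\|_{[N]}\le CN^{-\alpha}$ for $N\le\Lambda$. By (1),

$$
\begin{aligned}
\tilde\theta-\theta={}&-\sum_{N>\Lambda}B_N(\varphi_1,\varphi_2)+\sum_{N\le\Lambda}\{B_N(\mu_1,\mu_2)-B_N(\varphi_1,\varphi_2)\}\\
&+\sum_{N\le\Lambda}\{B_N(\xi_1,\mu_2)+B_N(\mu_1,\xi_2)\}+\sum_{N\le\Lambda}B_N(\xi_1,\xi_2).
\end{aligned}\tag{11}
$$

Recall that $N$ runs over powers of two. We bound the four sums in turn.

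**Truncation.** By (7) and Lemma 4(i), the first sum is at most $C\Lambda^{-1-2\alpha}$ in absolute value.

**Bias.** By (7) and Lemma 5, the second sum is at most

$$
C\delta^2\sum_{N\le1/\delta}N^{1-2\alpha}\le C\delta^{1+2\alpha}\log M.
$$

**Linear terms.** Lemma 6 with $b_k=\overline{\mu_2(k)}/k$ gives

$$
E\,B_N(\xi_1,\mu_2)^2\le Cv_MN^{-2\alpha}.\tag{12}
$$

The same bound holds for $B_N(\mu_1,\xi_2)$. Since $\alpha>0$, the third sum has $L^2$ norm at most $C\sqrt{v_M}\le C(M^{-1/2}+\delta^2)$.

**Product terms.** Conditioning on group 2 and applying Lemma 6 twice gives

$$
E\,B_N(\xi_1,\xi_2)^2\le Cv_M\,E\|\xi_2\|_{[N]}^2\le Cv_M^2N^3 .
$$

So the fourth sum has $L^2$ norm at most $Cv_M\Lambda^{3/2}\le C(\Lambda^{3/2}/M+\delta^{5/2})$.

By the choice of $\Lambda$,

$$
\Lambda^{-1-2\alpha}+\Lambda^{3/2}/M\le\delta^{1+2\alpha}+2M^{-(2+4\alpha)/(5+4\alpha)}.
$$

The exponent $(2+4\alpha)/(5+4\alpha)$ equals $(4\beta-2)/(4\beta+1)$ when $\beta\le3/2$, and equals $4/7>1/2$ otherwise. Also $\delta^2\le\delta^{1+2\alpha}$. This proves the bound on the event of Lemma 3.

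Clipping cannot increase the error, and it keeps the error at most 1. The complementary event therefore contributes at most $C/M$. ∎

## Appendix C: Proof of Other Results

*Proof of Corollary 1.* Since $1+2\alpha=\min\{2\beta-1,2\}$, the bounds in Theorems 1 and 2 both have exponent $r$. The first three terms of $r$ exceed $1/2$ exactly when $\beta>(1+\sqrt{K+1})/2$, $\beta>K/2$ and $\beta>5/4$, respectively. Each is less than $1/2$ under the reverse strict inequality.

For $K=1$, the second term always exceeds $1/2$. The first exceeds the third exactly when $4\beta^2-3\beta-2>0$, that is, when $\beta>(3+\sqrt{41})/8$. In that range, $\delta^{1+2\alpha}\log M$ is of smaller order than the sum of the other two terms, so the bounds agree up to constants. ∎

*Proof of Theorem 3.* For $t\in[0,1]$, the sine series used for (1) gives

$$
\frac2\pi\sum_{k\ge1\text{ odd}}\frac{\operatorname{Im}\{e^{\mathrm ikt}\overline{\varphi_g(k)}\}}k=Q_g(t)-\frac12 .
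$$

Extend $q_g$ by zero to $[0,2\pi)$ and then periodically. The series $\frac2\pi\sum_{k\ge1\text{ odd}}\operatorname{Re}\{e^{\mathrm ikt}\overline{\varphi_g(k)}\}$ converges in $L^2$ to $q_g(t)-q_g(t+\pi)$, which equals $q_g(t)$ on $[0,1]$. Both calibrated scores have bounded densities, so in $L^2$ of the law of group $g$,

$$
\chi_g(s,y)=\frac2\pi\sum_{k\ge1\text{ odd}}\frac1k\operatorname{Im}\Big[e^{\mathrm ikf_g(s)}\{1+\mathrm ik(y-f_g(s))\}\,\overline{\varphi_{g'}(k)}\Big].\tag{13}
$$

Work on the event of Lemma 3, whose probability tends to one. Since $\beta>\beta_K$, we have $K<2\beta$, $v_M=O(1/M)$ and $\alpha>1/4$. The bounds in Appendix B show that the first, second and fourth sums in (11) are $o_p(M^{-1/2})$.

Consider the third sum, and fix $N$ and $k\in I_N$. Lemma 5 gives $\mu_g(k)\to\varphi_g(k)$. By (10), the U-statistic part of $\xi_g(k)$ has variance $o(1/M)$. Replacing $\hat f_g$ by $f_g$ changes each summand in the remaining part by $O(k^2\delta)$, and so changes its centered average by $o_p(M^{-1/2})$. Thus $\xi_g(k)$ equals, up to $o_p(M^{-1/2})$, the centered fold 1 average of

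$$
e^{\mathrm ikf_g(S)}\{1+\mathrm ik(Y-f_g(S))\}.
$$

By (12), the terms with $N>N_0$ contribute at most $CN_0^{-\alpha}M^{-1/2}$ in $L^2$. Let $M\to\infty$ and then $N_0\to\infty$, and use (13) and $B_N(u,v)=-B_N(v,u)$. This proves the stated expansion for $\tilde\theta$ with fold 1 averages in place of $\mathbb P_g$. Averaging over the three rotations proves it for $\bar\theta$, and the central limit theorem gives normality.

To estimate the variance, truncate (13) at $k\le\log M$ and substitute $\hat f_g$ and $\hat\varphi_{g'}$. Call the result $\hat\chi_g$. By Lemmas 3, 5 and 6, the substitution changes the truncated series uniformly by $O_p(\delta\log^C M)=o_p(1)$. The truncated series converges to $\chi_g$ in $L^2$, so Markov's inequality gives $\mathbb P_g(\hat\chi_g-\chi_g)^2\to0$ in probability. The sum of the sample variances of $\hat\chi_1$ and $\hat\chi_2$ therefore converges in probability to $\sigma^2$. ∎
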